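# Uniform density bounds for the Unadjusted Langevin Algorithm: optimal orders for small and for fixed step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounds $m_k\le A_de^{-bU}$, uniform in $k$, on the densities of the Unadjusted Langevin Algorithm with a Gaussian start. Let $U$ be convex and $1$-smooth on $\mathbb R^d$, with $\nabla^2U\succeq \mathfrak cU^{-r}I$, a minimizer of norm $O(\sqrt d)$ and a minimum $O(d)$. For $b=1/10$, $r<1$ and steps $h\lesssim1/d$, the known estimate is $\log A_d\lesssim d^{1/(1-r)}$, and the improvement $\log A_d\lesssim\log d$ has been proposed. We prove that the worst-case order of $\log A_d$ is $d$ when $h\le1/\log d$, and is $d\log d$ when $r>0$ and $h\le1/4$ is fixed.

The extra logarithm comes from an example in which the irreversibility of the scheme pushes slow coordinates uphill. For a fixed step $h\le1/4$ and a large bound $\kappa_0\le e^{cd}$ on the condition number, the same construction gives a Rényi bias at least of order $d\log\kappa_0$, for any fixed order $q>1$. The bias in relative entropy is at most $hd$.

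## 1 Introduction

**Motivation:** The Unadjusted Langevin Algorithm (ULA) approximates a measure $\mu\propto e^{-U}$ on $\mathbb R^d$ by the chain

$$\theta_{k+1}=\varphi(\theta_k)+\sqrt{2h}\,\xi_{k+1},\qquad \varphi(\theta)=\theta-h\nabla U(\theta),$$

where the $\xi_k$ are independent standard Gaussian vectors. We write $m_k$ for the density of $\theta_k$ and $\mu_h$ for the invariant density. The Langevin diffusion preserves any bound $m_0\le Ae^{-U}$, by the maximum principle. We ask how much of this property survives discretisation.

**State of the art:** The question comes from the source paper [S], which studies ULA under a Kurdyka–Łojasiewicz curvature condition of exponent $r<1$. Its Proposition 2 states that, for $h\lesssim1/d$,

$$m_k(\theta)\le A_d\,e^{-U(\theta)/10}\quad\text{for all }k,\theta,\qquad \log A_d\lesssim d^{1/(1-r)}.\tag{1}$$

The constant enters the entropic complexity of [S] through a factor $\log^2(A_d/\varepsilon)$. That paper leaves open whether $\log A_d\lesssim\log d$, even for $r=1$, and its Table 1 assumes this bound.

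We know of no other bound of the form (1). Related results control other quantities.

- Durmus and Moulines (2017) and Altschuler and Talwar (2022) bound the tails of the distance to a minimizer.
- Durmus et al. (2019) obtain $\mathrm{KL}(\mu_h|\mu)\le hd$ for convex $1$-smooth potentials, whatever the condition number.
- Pedrotti and Whalley (2026) prove a first-order Wasserstein bias bound under strong convexity.
- Chewi et al. (2022) and Xin and Zhang (2026) bound Rényi divergences, for steps that shrink with the dimension and the conditioning.

**Our framework:** We keep the hypotheses of [S], and allow every $r\ge0$. We consider the three ways in which (1) could be improved: a smaller constant, a larger exponent and a larger step.

**Our contribution:** The main result is an example. For any fixed step $h\le1/4$ and exponent $b>0$, it forces the logarithm of the constant to be at least of order $d\log\kappa_0$, for large condition numbers $\kappa_0$ up to $e^{cd}$. We also prove a matching upper bound, in which the factor $\log\kappa_0$ is multiplied by $h$. Together with a Gaussian computation, these results give the order of $\log A_d$ for small steps and for fixed steps. In particular, the question of [S] has a negative answer.

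**Structure of the paper:** Section 2 states the results. Section 3 builds the example, and Section 4 proves the probability estimate on which it rests. Section 5 proves the upper bound. Technical proofs are in the appendices.

## 2 Assumptions and main results

### 2.1 Main assumptions on $U$

If $\nabla U$ is $L$-Lipschitz, the change of variable $\theta\mapsto\sqrt L\theta$ replaces $h$ by $hL$ and multiplies densities by $L^{-d/2}$. We therefore take $L=1$, and we always assume $0<h\le1/4$.

**Hypothesis $\mathcal H_{\rm cvx}$:** $U$ is $C^2$, $0\preceq\nabla^2U\preceq I$, and $U(\theta)\to\infty$ as $|\theta|\to\infty$. We fix a minimizer $\theta^*$ and set $\bar U=U-\min U$.

**Hypothesis $\mathcal H^r_{\rm KL}$:** $\mathcal H_{\rm cvx}$ holds, $\min U>0$, and $\nabla^2U\succeq\mathfrak cU^{-r}I$.

**Hypothesis $\mathcal H_{\min}$:** $|\theta^*|^2\le Dd$ and $\min U\le Dd$.

**Hypothesis $\mathcal H_{m_0}$:** $m_0=\mathcal N(0,\sigma^2I)$.

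The constants $r\ge0$, $\mathfrak c\in(0,1]$, $D\ge20$ and $\sigma^2\in(0,1/2]$ do not depend on $d$.

Under $\mathcal H_{\rm cvx}$, we measure the conditioning by

$$\kappa=\frac{R^2}{4d},\qquad R=\max\{|\theta-\theta^*|:\bar U(\theta)\le2d\}.$$

Smoothness gives $\kappa\ge1$. If $\nabla^2U\succeq\kappa_0^{-1}I$ on the convex set $\{\bar U\le2d\}$, then $\kappa\le\kappa_0$. Hence $\mathcal H^r_{\rm KL}$ and $\mathcal H_{\min}$ imply

$$\kappa\le\mathfrak c^{-1}(D+2)^rd^r.\tag{2}$$

### 2.2 Density bounds

**Theorem 1 (lower bound).** *Fix $h\in(0,1/4]$ and $b\in(0,1)$. There exist $c,C>0$, depending only on $h$ and $b$, with the following property. Whenever $C\le\log\kappa_0\le cd$, there is $U\in C^2(\mathbb R^d)$ with $\kappa_0^{-1}I\preceq\nabla^2U\preceq I$ such that*

$$\sup_\theta\ \mu_h(\theta)e^{b\bar U(\theta)}\ge\kappa_0^{\,cd}\qquad\text{and}\qquad\int e^{b\bar U}d\mu_h\ge\kappa_0^{\,cd}.$$

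Neither quantity can be this large for the target. Smoothness gives $\mu e^{\bar U}\le(2\pi)^{-d/2}$. Convexity gives $\bar U(\theta^*+(1-b)z)\le(1-b)\bar U(\theta^*+z)$, so that

$$\int e^{b\bar U}d\mu\le(1-b)^{-d}.\tag{3}$$

**Theorem 2 (upper bound).** *Assume $\mathcal H_{\rm cvx}$, $\mathcal H_{m_0}$ and $|\theta^*|^2\le Dd$. Let $h,\eta\in(0,1/4]$ and $0<b\le1-h/2-\eta$. Then, for all $k\ge0$ and $\theta\in\mathbb R^d$,*

$$m_k(\theta)\le\exp\big(Cd(1+h\log\kappa)\big)\,e^{-b\bar U(\theta)},$$

*where $C$ depends only on $\eta$, $\sigma$ and $D$.*

From now on, $A_d$ is the smallest constant such that $m_k\le A_de^{-U/10}$ for all $k$ and all $U$ satisfying $\mathcal H^r_{\rm KL}$ and $\mathcal H_{\min}$.

**Corollary 3.** *Assume $\mathcal H_{m_0}$. For large $d$:*

*i) If $r=0$ and $h\le1/4$, or if $r>0$ and $h\le1/\log d$, then $\log A_d\asymp d$, uniformly in $h$.*

*ii) If $r>0$ and $h\in(0,1/4]$ is fixed, then $\log A_d\asymp d\log d$, with a lower constant that depends on $h$.*

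*Proof.* The upper bounds follow from Theorem 2, (2) and $\min U\le Dd$.

For strongly convex $U$, $m_k\to\mu_h$ weakly. The convergence is also pointwise, because the transition density is bounded and continuous. Hence $A_d\ge\sup\mu_he^{U/10}$ for every such $U$ in the class.

For i), take $U=20d+|\theta|^2/2$. Then $\mu_h=\mathcal N(0,(1-h/2)^{-1}I)$ and $\mu_h(0)\ge e^{-d}$, so $\log A_d\ge d$.

For ii), apply Theorem 1 with $b=1/10$ and $\kappa_0=d^r$. Translate $U$ and add a constant so that $\theta^*=0$ and $\min U=d$. Then $\nabla^2U\succeq d^{-r}I\succeq\mathfrak cU^{-r}I$. □

Write $\mathcal R_q(\mu_h|\mu)=\frac1{q-1}\log\int(\mu_h/\mu)^qd\mu$ for the Rényi divergence.

**Corollary 4.** *Fix $h\in(0,1/4]$ and $q>1$. There exist $c,C>0$ such that, whenever $C\le\log\kappa_0\le cd$, some potential with $\kappa_0^{-1}I\preceq\nabla^2U\preceq I$ satisfies $\mathcal R_q(\mu_h|\mu)\ge cd\log\kappa_0$.*

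*Proof.* Take $b=(q-1)/(2q)$. Hölder's inequality and (3) give $\log\int e^{b\bar U}d\mu_h\le\mathcal R_q(\mu_h|\mu)+d\log2$. Apply Theorem 1 and adjust the constants. □

**State of the art comparison:**

| | Range of $r$ | Step size | $\log A_d$ |
|---|---|---|---|
| [S], Proposition 2 | $r<1$ | $h\lesssim1/d$ | $\lesssim d^{1/(1-r)}$ |
| Corollary 3 i) | $r\ge0$ | $h\le1/\log d$ | $\asymp d$ |
| Corollary 3 ii) | $r>0$ | fixed $h\le1/4$ | $\asymp d\log d$ |

Table 1: The constant in the bound $m_k\le A_de^{-U/10}$.

- **The constant.** In the step range of [S], the factor $\log^2A_d$ in its Theorem 3 has worst-case order $d^2$. This limits that particular bound, and is not a lower bound on the complexity of ULA.
- **Normalisation.** The exponential size of $A_d$ is not an artefact of normalisation. For the Gaussian example above, every envelope $Ae^{-bU}\ge\mu_h$ has total mass at least $((1-h/2)/b)^{d/2}$.
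- **The exponent.** The same Gaussian has no such envelope when $b>1-h/2$. The threshold in Theorem 2 is therefore optimal.
- **The step.** By Corollary 3 ii), the order $d$ does not extend to fixed steps when $r>0$. By Corollary 4, at a fixed step the bound $\mathrm{KL}(\mu_h|\mu)\le hd$ has no $O(d)$ analogue for any Rényi order $q>1$.
- **What remains open.** The constants in Theorem 1 are not explicit and deteriorate as $h\to0$. For $r>0$, we do not determine the order of $\log A_d$ when $1/\log d\ll h\ll1$.

## 3 Proof of the lower bound

In Sections 3 and 4 and in Appendix A.2, $C$ denotes an absolute constant that may change from line to line.

The potential has $n$ slow coordinates, with geometrically separated time scales, and $M$ groups of fast coordinates. The slow coordinates climb one after another, the slowest first. Each group pushes the climbing coordinate with the same mean force. These $M$ forces add up, while the curvature needed to keep $U$ convex does not grow with $M$. For large $M$, the fast coordinates therefore supply almost all the energy of the climb.

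Sivak et al. (2013) describe the error of Langevin integrators as a form of work. Non-gradient mean forces induced by irreversible fast variables are studied by Maes and Netočný (2019). Accumulating a logarithm one coordinate at a time recalls the example of Harvey et al. (2019) for subgradient descent.

### 3.1 A constant mean force

Let $u(x)=\frac3{16}x^2+\frac18(\cos x-1)$. Then $u(0)=u'(0)=0$ and $\frac14\le u''\le\frac12$.

**Lemma 5.** *For every $h\in(0,1/4]$, there exist $\omega>0$ and $v\in C^2(\mathbb R^2)$ with the following properties. The function $v$ and its partial derivatives of orders one and two are bounded by $1/16$. For every $\alpha\in\mathbb R$, the invariant law $\nu_\alpha$ of ULA for the potential $u+v(\cdot,\alpha)$ satisfies*

$$\int\partial_\alpha v(x,\alpha)\,d\nu_\alpha(x)=-\omega.$$

The proof is in Appendix A.1. The identity is impossible for Gibbs laws, since its left side would then be the derivative of a bounded free energy.

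### 3.2 The potential

Fix a smooth $g\ge0$, supported in $[1/8,7/8]$, such that $\psi=g^4$ satisfies $\sum_{i\in\mathbb Z}\psi(s+i/2)=1$. To obtain it, take a bump function $g_0$ that is positive on $[1/4,3/4]$ and divide it by $(\sum_ig_0^4(\cdot+i/2))^{1/4}$. Set $\Psi(s)=\int_0^s\psi$. Fix also a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$.

Let $M,N,n$ be positive integers with $n\le N$ and $2^{M+2}N\le d$. Extend each $w\in\mathbb R^n$ by $w_j=1$ for $j\le0$ and $w_j=0$ for $j>n$. Write $w_I$ for its average over an interval $I\subset\mathbb Z$.

For $1\le l\le M$, let $\mathcal I_l$ consist of the intervals $(i2^{l-1},(i+2)2^{l-1}]\cap\mathbb Z$, $i\in\mathbb Z$, that meet $[1,n]$. Define

$$\alpha_l(w)=\sum_{I\in\mathcal I_l}\Psi(w_I),\qquad S_l(w)=\sum_{I\in\mathcal I_l}\psi(w_I),\qquad \Pi_{l,j}(w)=\sum_{I\in\mathcal I_l,\ I\ni j}\psi(w_I).$$

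Note that $\partial_j\alpha_l=2^{-l}\Pi_{l,j}$.

Among the coordinates of $x\in\mathbb R^{d-n}$, choose disjoint groups $\mathcal G_1,\dots,\mathcal G_M$ with $|\mathcal G_l|=2^lN$. The coupling between $x$ and $w$ is

$$V(x,w)=\sum_{l=1}^M\sum_{i\in\mathcal G_l}\chi(S_l(w))\,v(x_i,\alpha_l(w)).$$

It satisfies $|V|\le d/16$.

**Proposition 6.** *There is an absolute constant $K\ge1$ such that the second derivative of $V$ in any direction $(t,z)\in\mathbb R^{d-n}\times\mathbb R^n$ is bounded in absolute value by $|t|^2/8+KN|z|^2$.*

The proof is in Appendix A.2. It is essential that $K$ does not depend on $M$.

Set $\tau=\omega M+2$ and $\bar G=2\tau+2K+2$. We choose three more parameters, which depend only on $h$ and $M$:

- a number $\delta\in(0,1/16]$ with $4\delta\bar G^2\le1$ and with $\delta M$ below a small absolute constant;
- an integer $\Lambda\ge\bar G^2+1$;
- a number $0<a\le\delta/(2\bar G)$ such that $1/(ha)$ is an integer.

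Let $B$ be a smooth even function with

$$B(0)=0,\qquad K+1\le B''\le K+1+4\tau/\delta,\qquad B'(s)=(K+1)s+\tau\ \text{ for }s\ge\delta/2.$$

For $\theta=(x,y)\in\mathbb R^{d-n}\times\mathbb R^n$, put $a_j=a\Lambda^{j-n}$ and $w_j=\sqrt{a_j/N}\,y_j$. The potential is

$$U(x,y)=\sum_{i=1}^{d-n}u(x_i)+V(x,w)+N\sum_{j=1}^nB(w_j).$$

By Proposition 6, its second derivative in a direction $(t,s)$ lies between

$$\tfrac18|t|^2+\sum_ja_js_j^2\qquad\text{and}\qquad\tfrac58|t|^2+(2K+1+4\tau/\delta)\sum_ja_js_j^2.$$

The choice of $a$ gives

$$a_1I\preceq\nabla^2U\preceq I.\tag{4}$$

Let $\mathcal E=\{(x,y):w\in[1/2,3/2]^n\}$ and $C_0=(2K+6)^2+2$.

**Proposition 7.** *There is $c_1\in(0,1]$, depending only on $h$ and $M$, such that $n\le c_1N$ implies*

$$\mu_h(\mathcal E)\ge\exp(-C_0Nn-Cd).$$

This is proved in Section 4.

### 3.3 Proof of Theorem 1

We have $U(0)\le d/16$ and $B(1/2)\ge\tau/4$. Hence, on $\mathcal E$,

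$$\bar U\ge\frac{|x|^2}8+\frac{\tau Nn}4-\frac d8.\tag{5}$$

Since $C_0$ is absolute, we can choose $M=M(h,b)$ so that $b\tau/4\ge C_0+2$. For $n\le c_1N$, Proposition 7 and (5) give

$$\log\int e^{b\bar U}d\mu_h\ge Nn-Cd.$$

After decreasing $c_1$, we may assume $\log(1/a_1)\le N$. The set of $y$ with $w\in[1/2,3/2]^n$ then has volume at most $(N/a_1)^{n/2}\le e^{Nn}$. By (5),

$$\mu_h(\mathcal E)\le\Big(\sup\mu_he^{b\bar U}\Big)\,(8\pi/b)^{d/2}\,\exp\Big(Nn-\frac{b\tau Nn}4+\frac d8\Big).$$

It follows that $\log\sup\mu_he^{b\bar U}\ge Nn-C_bd$, where $C_b$ depends only on $b$.

Finally, take $N=\lfloor d/2^{M+2}\rfloor$, and let $n$ be the largest integer with $\Lambda^{n-1}/a\le\kappa_0$. Suppose that $\log\kappa_0$ exceeds a large constant and is at most a small multiple of $d$, both depending on $h$ and $b$. Then

$$N\ge\frac d{2^{M+3}},\qquad\frac{\log\kappa_0}{2\log\Lambda}\le n\le c_1N.$$

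Both lower bounds above are thus at least $cd\log\kappa_0$. The Hessian bounds follow from (4). □

## 4 The probability of the climb

We prove Proposition 7. A small added drift makes the chain follow a prescribed path to $\mathcal E$, and we bound the cost of this drift in relative entropy.

Set $G_j=B'(w_j)+N^{-1}\partial_{w_j}V$. In the variables $w$, one step of ULA reads

$$w_j(k+1)=w_j(k)-ha_jG_j+\sqrt{2ha_j/N}\,\xi_{k+1,j}.\tag{6}$$

### 4.1 The reference path

Let $T_j=1/(ha_j)$, $k_0=0$ and $k_j=T_1+\dots+T_j$. *Stage $j$* consists of the times $k_{j-1}\le k<k_j$. The reference path is

$$\bar w_j(k)=\big[(k-k_{j-1})/T_j\big]_0^1,$$

where $[\cdot]_0^1$ denotes projection onto $[0,1]$.

Put $t=\sum_{j=1}^n\bar w_j(k)$. For $I=(p,p+2^l]$, we have $\bar w_I=[(t-p)/2^l]_0^1$. At each level $l$, at most two intervals have $\bar w_I\notin\{0,1\}$, namely those with $p<t<p+2^l$. During stage $j$ we have $t\in[j-1,j)$, so these intervals contain $j$. The partition of unity gives

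$$S_l(\bar w)=1,\qquad0\le\Pi_{l,i}(\bar w)\le1\ \text{ for all }i,\qquad\Pi_{l,j}(\bar w)=1\ \text{ during stage }j.\tag{7}$$

Let $H_l=|\mathcal G_l|^{-1}\sum_{i\in\mathcal G_l}\partial_\alpha v(x_i,\alpha_l(w))$ be the empirical force of group $l$. A state is *good at time $k$* if

$$\text{(a)}\quad\max_j|w_j-\bar w_j(k)|\le2\delta,\qquad\qquad\text{(b)}\quad\max_l|H_l+\omega|\le3\delta.$$

Assume (a). If $\bar w_I\in\{0,1\}$, then $\psi(w_I)=0$ and $\Psi(w_I)=\Psi(\bar w_I)$. At most two intervals per level remain, so

$$|\alpha_l(w)-\alpha_l(\bar w)|\le4\delta,\qquad|S_l(w)-1|+|\Pi_{l,j}(w)-\Pi_{l,j}(\bar w)|\le C\delta.\tag{8}$$

In particular, $\chi\circ S_l=1$ near $w$, and $G_j=B'(w_j)+\sum_lH_l\Pi_{l,j}(w)$. Since $\delta M$ is small, a good state satisfies

$$\Big|G_j-B'(w_j)+\omega\sum_l\Pi_{l,j}(\bar w)\Big|\le1\qquad\text{for all }j.$$

Combining this with (7) and $\tau=\omega M+2$, we obtain at every good state

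$$|G_j|+1\le\bar G\quad\text{for all }j,\tag{9}$$

$$\operatorname{sign}(w_j)\,G_j\ge1\quad\text{if }|w_j|\ge\delta/2,\tag{10}$$

$$|G_j|+1\le2K+6\quad\text{during stage }j,\text{ if }\bar w_j\ge3\delta.\tag{11}$$

Inequality (10) will hold the waiting coordinates near zero. In (11), the push $\omega M$ has cancelled the slope $\tau$ up to an absolute constant.

### 4.2 The controlled chain

Extend the noise to negative times. Set $\bar\alpha_l(k)=\alpha_l(\bar w(k))$, with $\bar w(k)=0$ for $k<0$. For $i\in\mathcal G_l$, let $\bar x_i$ solve

$$\bar x_i(k+1)=\bar x_i(k)-hu'(\bar x_i(k))-h\,\partial_xv(\bar x_i(k),\bar\alpha_l(k))+\sqrt{2h}\,\xi_{k+1,i}\tag{12}$$

from time $-\infty$, using the noise of the coordinate $x_i$. The right side is $(1-h/8)$-Lipschitz in the position and $(h/16)$-Lipschitz in $\bar\alpha_l$. These processes are therefore well defined, and they are independent. The deterministic part of (12) has modulus at most $(1-h/8)|\bar x_i|+h/16$, which gives $\mathbb E\,\bar x_i(0)^2\le17$.

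Start the controlled chain $\Theta_k=(x(k),y(k))$ with $x_i(0)=\bar x_i(0)$ in the groups, and with all other coordinates zero. Let

$$\Theta_{k+1}=\varphi(\Theta_k)+\mathbf c_k+\sqrt{2h}\,\xi_{k+1}.$$

If $k$ is in stage $j$ and the chain has been good at all times $0,\dots,k$, then $\mathbf c_k$ has the component

$$h\sqrt{Na_i}\,(G_i+\mathbf 1_{i=j})$$

along $y_i$ for each $i\le j$, and no other component. Otherwise $\mathbf c_k=0$. By (6), a controlled coordinate $w_i$ has the increments of $\bar w_i$ plus noise.

In stage $j$, at most $4\delta T_j$ times have $\bar w_j<3\delta$. Also $\sum_{i<j}a_i\le a_j/(\Lambda-1)$. Thus (9) and (11) give the deterministic bound

$$\sum_{k<k_n}\frac{|\mathbf c_k|^2}{2h}\le\frac{Nn}2\Big((2K+6)^2+4\delta\bar G^2+\frac{\bar G^2}{\Lambda-1}\Big)\le\frac{C_0Nn}2.\tag{13}$$

**Lemma 8.** *If $n\le c_1N$ with $c_1=c_1(h,M)$ small enough, then with probability at least $1/2$ the controlled chain is good at all times $0,\dots,k_n$.*

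*Proof.* **The noise event.** Consider the following inequalities, for all $j$ and $l$ and all times in $[0,k_n]$:

$$\Big|\sqrt{2ha_j/N}\sum_{s<p\le k}\xi_{p,j}\Big|\le\frac\delta4\big(1+ha_j(k-s)\big)\qquad(s<k),\tag{14}$$

$$\Big|\frac1{|\mathcal G_l|}\sum_{i\in\mathcal G_l}\partial_\alpha v(\bar x_i(k),\bar\alpha_l(k))+\omega\Big|\le2\delta.\tag{15}$$

The Gaussian variable in (14) has variance $2t/N$, where $t=ha_j(k-s)$. Since $(1+t)^2\ge4t$, each instance of (14) fails with probability at most $2e^{-N\delta^2/16}$.

For (15), note that $\bar\alpha_l$ changes by at most $ha$ per step. Compare $\bar x_i(k)$ with the stationary solution of (12) whose parameter is frozen at $\bar\alpha_l(k)$. Their distance at time $k$ is at most

$$\sum_{s\ge1}(1-h/8)^{s-1}\,\frac h{16}\,has=4a.$$

By Lemma 5, each summand in (15) has expectation within $a/4\le\delta$ of $-\omega$. By Hoeffding's inequality, each instance of (15) fails with probability at most $2e^{-N\delta^2/2}$.

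There are at most $nk_n^2+M(k_n+1)$ inequalities, and $k_n\le2\Lambda^{n-1}/(ha)$. For $c_1$ small, they all hold with probability at least $1/2$. We work on this event. Assume that the chain is good at all times before $k$; we show that it is good at time $k$.

**Waiting coordinates.** We claim that $|w_j(k')|\le\delta$ for $k'\le\min(k,k_{j-1})$. This is clear for $k'=0$. Otherwise, let $s$ be the last time before $k'$ with $w_j(s)<\delta/2$. Apply (9) at time $s$, (10) at the times between $s$ and $k'$, and (14):

$$w_j(k')\le\frac\delta2+ha_j\bar G-ha_j(k'-s)+\frac\delta4\big(1+ha_j(k'-s)\big)\le\delta.$$

The lower bound is symmetric.

**Controlled coordinates.** If $k>k_{j-1}$, then $w_j(k)-\bar w_j(k)$ equals $w_j(k_{j-1})$ plus the noise accumulated since $k_{j-1}$. Since $ha_j(k_n-k_{j-1})\le2$, the claim and (14) bound this by $\delta+3\delta/4$. Thus (a) holds at time $k$.

**Fast coordinates.** Before time $k$, $x_i$ follows (12) with $\alpha_l(w)$ in place of $\bar\alpha_l$. By (8) and contraction, $|x_i(k)-\bar x_i(k)|\le2\delta$. Then (8) and (15) give $|H_l+\omega|\le2\delta+6\delta/16\le3\delta$. This is (b). □

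### 4.3 Proof of Proposition 7

We join a stationary initial point to the controlled chain. This is the coupling by change of measure of Arnaudon et al. (2006); see Altschuler and Chewi (2023) for discrete time.

Take an independent $\Theta'_0\sim\mu_h$ and set

$$\Theta'_{k+1}=\varphi(\Theta'_k)+\mathbf c_k+\mathbf e_k+\sqrt{2h}\,\xi_{k+1},\qquad\mathbf e_k=\frac{\varphi(\Theta_k)-\varphi(\Theta'_k)}{k_n-k}.$$

The map $\varphi$ is $1$-Lipschitz, so induction gives $|\Theta_k-\Theta'_k|\le(1-k/k_n)|\Theta_0-\Theta'_0|$. Hence $\Theta'_{k_n}=\Theta_{k_n}$ and $|\mathbf e_k|\le|\Theta_0-\Theta'_0|/k_n$.

Let $\rho$ be the law of $\Theta_{k_n}$. Given the two initial points, $\Theta'$ is ULA with a predictable added drift. The chain rule for relative entropy, data processing and (13) give

$$\mathrm{KL}(\rho|\mu_h)\le\sum_{k<k_n}\frac{\mathbb E|\mathbf c_k+\mathbf e_k|^2}{4h}\le\frac{C_0Nn}2+\frac{\mathbb E|\Theta_0-\Theta'_0|^2}{2hk_n}.$$

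By (4), $\varphi$ is a $(1-ha_1)$-contraction, so $\mathbb E|\Theta'_0-\theta^*|^2\le2d/a_1$. Since $U(0)-\min U\le d/8$, we also have $|\theta^*|^2\le d/(4a_1)$. Finally, $\mathbb E|\Theta_0|^2\le17d$ and $hk_n\ge1/a_1$. The last term above is therefore at most $Cd$.

Lemma 8 gives $\rho(\mathcal E)\ge1/2$. We conclude with the inequality

$$\mathrm{KL}(\rho|\mu_h)\ge\rho(\mathcal E)\log\frac1{\mu_h(\mathcal E)}-\log2.\qquad\square$$

## 5 Proof of the upper bound

We work under the assumptions of Theorem 2, and $C$ may now depend on $\eta$, $\sigma$ and $D$. Translate $U$ and subtract a constant so that $\theta^*=0$ and $\min U=0$. The initial Gaussian then has a mean of squared norm at most $Dd$. Since $U\le|\theta|^2/2$ and $\sigma^2\le1/2$,

$$m_0\le e^{Cd}e^{-U},\qquad\mathbb E\,e^{|\theta_0|^2/4}\le e^{Cd}.\tag{16}$$

Let $P$ be the kernel of ULA, let $p_n$ be the density of $P^n$, and set $n_0=\lceil1/(4h)\rceil$.

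**Lemma 9.** *For all $x,y\in\mathbb R^d$, $b>0$, $t\ge0$ and $k\ge0$:*

*i)* $\displaystyle\int e^{-bU(z)}p_1(z,y)\,dz\le\exp\big(2hd-bU(y)-bh(1-\tfrac h2-b)|\nabla U(y)|^2\big)$;

*ii)* $\log p_{n_0}(x,y)\le d+\frac18|\nabla U(y)|^2-\frac1{16}|x-y|^2$;

*iii)* $\mathbb P(|\theta_k|\ge t)\le\exp\big(Cd-\frac{dt}{4R}\big)$.

The proof is in Appendix B. Part i) sharpens the drift computation of [S]. Parts ii) and iii) are variants of estimates of Durmus and Moulines (2017).

Part i) propagates an envelope where the gradient is large. The loss $d^{1/(1-r)}$ in (1) arises where the gradient is small, and the next result handles that region.

**Proposition 10.** *Let $\epsilon\in(0,1/2]$, $n\ge0$ and $\lambda_0=1/\epsilon+\epsilon nh$. For all $x,y$,*

$$\log p_{n+n_0}(x,y)\le-(1-\epsilon)U(y)+C_\epsilon\big(d+|\nabla U(y)|^2\big)+\frac{|x|^2}{2\lambda_0}+\frac{hd}\epsilon\log(1+nh),$$

*where $C_\epsilon$ depends only on $\epsilon$.*

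*Proof.* We apply a last-iterate argument, in the spirit of Shamir and Zhang (2013) and Zamani and Glineur (2023), to the chain conditioned to end at $y$.

**A Moreau envelope.** For measures with finite second moment, define

$$\mathcal F(\nu)=\int U\,d\nu+\int\nu\log\nu,\qquad\Phi_\lambda(\rho)=\inf_\nu\Big\{\mathcal F(\nu)+\frac{W_2^2(\rho,\nu)}{2\lambda}\Big\}.$$

The function $\Phi_\lambda$ is nonincreasing in $\lambda$. The triangle inequality gives, for $t>0$,

$$\Phi_{\lambda+t}(\rho')\le\Phi_\lambda(\rho)+\frac{W_2^2(\rho,\rho')}{2t}.\tag{17}$$

Adding Lemmas 3, 4 and 5 of Durmus et al. (2019) shows that, for all $\rho$ and all $\nu$ with $\mathcal F(\nu)<\infty$,

$$2h\big(\mathcal F(\rho P)-\mathcal F(\nu)\big)\le W_2^2(\rho,\nu)-W_2^2(\rho P,\nu)+2h^2d.$$

For $\lambda>h$, let $\nu'$ lie at the fraction $h/\lambda$ of the Wasserstein geodesic from $\nu$ to $\rho P$. The functional $\mathcal F$ is convex along geodesics (McCann, 1997), so

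$$\mathcal F(\nu')+\frac{W_2^2(\rho P,\nu)}{2\lambda}\le\mathcal F(\nu)+\frac{W_2^2(\rho,\nu)}{2\lambda}+\frac{h^2d}\lambda.$$

Since $W_2(\rho P,\nu')=(1-h/\lambda)W_2(\rho P,\nu)$, this yields

$$\Phi_{(\lambda-h)^2/\lambda}(\rho P)\le\Phi_\lambda(\rho)+\frac{h^2d}\lambda.\tag{18}$$

**The conditioned chain.** Let $\mathbb P_x$ be the law of $(\theta_0,\dots,\theta_n)$ started at $x$. Let $\mathbb Q$ have the bounded density $p_{n_0}(\theta_n,y)/p_{n+n_0}(x,y)$ with respect to $\mathbb P_x$, and let $\rho_j$ be its marginals.

Talagrand's (1996) inequality states that $W_2^2(\cdot,\gamma)\le4h\,\mathrm{KL}(\cdot|\gamma)$ for a Gaussian $\gamma$ of covariance $2hI$. Apply it to each transition, then use the chain rule and Lemma 9 ii):

$$\sum_{j<n}\frac{W_2^2(\rho_jP,\rho_{j+1})}{4h}\le\mathrm{KL}(\mathbb Q|\mathbb P_x)\le d+\frac{|\nabla U(y)|^2}8-\frac{W_2^2(\rho_n,\delta_y)}{16}-\log p_{n+n_0}(x,y).\tag{19}$$

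**Iteration.** Put $\beta=1-\epsilon$ and $\lambda_j=1/\epsilon+\epsilon h(n-j)$. For $j<n$, we have $(\lambda_j-h)^2/\lambda_j+2\beta h\le\lambda_{j+1}$. By (17) and (18),

$$\Phi_{\lambda_{j+1}}(\rho_{j+1})\le\Phi_{\lambda_j}(\rho_j)+\frac{h^2d}{\lambda_j}+\frac{W_2^2(\rho_jP,\rho_{j+1})}{4\beta h}.$$

Sum over $j<n$, using $\sum_{j<n}h/\lambda_j\le\epsilon^{-1}\log(1+nh)$. Pass from $\rho_n$ to $\delta_y$ by (17) with $t=8\beta$, and insert (19). With $\lambda=1/\epsilon+8\beta$, we get

$$\log p_{n+n_0}(x,y)\le\beta\Phi_{\lambda_0}(\delta_x)-\beta\Phi_\lambda(\delta_y)+d+\frac{|\nabla U(y)|^2}8+\frac{hd}\epsilon\log(1+nh).$$

The Gibbs variational principle gives $\Phi_\lambda(\delta_y)=-\log\int e^{-U(z)-|z-y|^2/(2\lambda)}dz$. Bounding $U$ below by its tangent at $y$, and above by $|z|^2/2$, we find

$$\Phi_\lambda(\delta_y)\ge U(y)-\frac\lambda2|\nabla U(y)|^2-\frac d2\log(2\pi\lambda),\qquad\Phi_{\lambda_0}(\delta_x)\le\frac{|x|^2}{2\lambda_0}.\qquad\square$$

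**Proof of Theorem 2.** It suffices to treat $b=1-h/2-\eta$, which is at least $1/2$. We show by induction that $m_k\le Ae^{-bU}$, where $\log A=Cd(1+h\log\kappa)$ and $C$ is large. For $k\le n_0$, this follows from (16) and Lemma 9 i). Let $k>n_0$ and fix $y$.

- **Case $|\nabla U(y)|^2\ge4d/\eta$.** Lemma 9 i) and the induction hypothesis give $m_k(y)\le Ae^{-bU(y)}$.

- **Case $|\nabla U(y)|^2<4d/\eta$.** Here we do not use the induction hypothesis. Set $s=1+U(y)/d$ and $n=\min(\lceil\kappa s^2/h\rceil,\,k-n_0)$, and apply Proposition 10 with $\epsilon=\eta/2$. Since $1+nh\le3\kappa s^2$,

  $$\frac{hd}\epsilon\log(1+nh)\le Cd(1+h\log\kappa)+\frac\eta2U(y).$$

  Therefore

  $$p_{n+n_0}(x,y)\le\exp\Big(Cd(1+h\log\kappa)-bU(y)+\frac{|x|^2}{2\lambda_0}\Big).\tag{20}$$

  If $n=k-n_0$, integrate (20) against $m_0$, using $\lambda_0\ge2$ and (16).

  Otherwise $\lambda_0\ge\eta\kappa s^2/2$, and we integrate against $m_{k-n-n_0}$. On $\{|x|\le4Rs\}$, the last term in (20) is at most $64d/\eta$. The complement has mass at most $e^{Cd-U(y)}$ by Lemma 9 iii). On it we use $p_{n+n_0}(x,y)\le\sup_zp_{n_0}(z,y)\le e^{Cd}$.

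In every case $m_k(y)\le Ae^{-bU(y)}$. □

## A Proofs of the results in Section 3

### A.1 Proof of Lemma 5

**Irreversibility.** Let $P$, $p$ and $\nu$ be the kernel, transition density and invariant density of ULA for $u$. The density $\nu$ is smooth and positive.

Suppose that $\nu(x)p(x,y)=\nu(y)p(y,x)$ for all $x,y$. Applying $\partial_x\partial_y\log$ gives $1-hu''(x)=1-hu''(y)$, which is false. So there exist $F_1,F_2$ with $F_i'\in C_c^\infty(\mathbb R)$ and

$$\Delta:=\int\big(F_2'\,P(F_1')-F_1'\,P(F_2')\big)\,d\nu\ne0.$$

Set $f_i=F_i-PF_i$ and $f=(f_1,f_2)$. Then

$$f_i'=F_i'-(1-hu'')P(F_i'),\tag{21}$$

and $f$ is bounded together with each of its derivatives.

**The mean force.** For small $\zeta\in\mathbb R^2$, the potential $u+\zeta\cdot f$ has second derivative in $[1/8,1]$. Let $P^\zeta$ and $\nu^\zeta$ be its ULA kernel and invariant law, and set $\Gamma(\zeta)=\int f\,d\nu^\zeta$.

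Run the chains $X_k^\zeta$ from $0$ with common noise. Their first and second derivatives in $\zeta$ solve linear recursions with factor at most $1-h/8$ and bounded source terms. These derivatives are therefore bounded uniformly in $k$ and in the noise. Letting $k\to\infty$, we see that $W_1(\nu^\zeta,\nu)=O(|\zeta|)$ and, by the Arzelà–Ascoli theorem, that $\Gamma$ is $C^1$ near $0$.

Invariance of $\nu^\zeta$ and Taylor's formula give

$$\Gamma_i(\zeta)=\int(P^\zeta-P)F_i\,d\nu^\zeta=-h\sum_j\zeta_j\int f_j'\,P(F_i')\,d\nu+O(|\zeta|^2).$$

Insert (21). The terms containing $1-hu''$ are symmetric in $i$ and $j$, so

$$(\partial_1\Gamma_2-\partial_2\Gamma_1)(0)=h\Delta\ne0.$$

**The cycle.** Let $\zeta(\alpha)=\varepsilon(\cos\alpha,\pm\sin\alpha)$ and $e(\alpha)=\Gamma(\zeta(\alpha))\cdot\zeta'(\alpha)$. By Green's theorem, for small $\varepsilon$ and a suitable sign, the mean of $e$ over a period is a negative number $-\omega$. Define

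$$v(x,\alpha)=\zeta(\alpha)\cdot f(x)-\int_0^\alpha(e(s)+\omega)\,ds.$$

This function is $C^2$ and periodic in $\alpha$. Its $C^2$ norm is $O(\varepsilon)$, hence at most $1/16$ for small $\varepsilon$. The integral term does not depend on $x$, so $\nu_\alpha=\nu^{\zeta(\alpha)}$. Therefore $\int\partial_\alpha v\,d\nu_\alpha=e(\alpha)-(e(\alpha)+\omega)=-\omega$. □

### A.2 Proof of Proposition 6

Extend the direction $z$ by zero outside $[1,n]$, and set $q_l=(\sum_{I\in\mathcal I_l}z_I^4)^{1/2}$.

**One level.** Dots denote derivatives in the direction $z$:

$$\dot\alpha_l=\sum_I\psi(w_I)z_I,\quad\ddot\alpha_l=\sum_I\psi'(w_I)z_I^2,\quad\dot S_l=\sum_I\psi'(w_I)z_I,\quad\ddot S_l=\sum_I\psi''(w_I)z_I^2.$$

Since $\psi=g^4$, we have $\psi+|\psi'|\le Cg^3$ and $|\psi'|+|\psi''|\le Cg^2$. Hölder's inequality gives

$$\sum_Ig(w_I)^3|z_I|\le S_l^{3/4}q_l^{1/2},\qquad\sum_Ig(w_I)^2z_I^2\le S_l^{1/2}q_l.$$

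So, wherever $S_l\le3$,

$$\dot\alpha_l^2+\dot S_l^2+|\ddot\alpha_l|+|\ddot S_l|\le Cq_l.$$

Where $S_l>3$, the terms of level $l$ vanish. In both cases, the second derivative of $\chi(S_l)v(x_i,\alpha_l)$ has absolute value at most

$$\frac{t_i^2}{16}+C|t_i|q_l^{1/2}+Cq_l\le\frac{t_i^2}8+Cq_l.$$

Summing over $i$ and $l$ gives the bound $|t|^2/8+CN\sum_l2^lq_l$.

**The sum over levels.** It remains to prove that $\sum_l2^lq_l\le C|z|^2$. This is a discrete form of the classical Besov embedding $L^2\subset B^{-1/4}_{4,2}$.

Let $z^{(k)}$ be obtained by averaging $z$ over the blocks $(i2^k,(i+1)2^k]$, and let $\Delta_k=z^{(k)}-z^{(k+1)}$. The $\Delta_k$ are orthogonal and $z^{(j)}=\sum_{k\ge j}\Delta_k$. In particular, $\sum_{k\ge0}\|\Delta_k\|_2^2=|z|^2$.

Since $\Delta_k$ is constant on blocks of length $2^k$, we have $\|\Delta_k\|_4\le2^{-k/4}\|\Delta_k\|_2$. Hence

$$2^{j/4}\|z^{(j)}\|_4\le\sum_{k\ge j}2^{-(k-j)/4}\|\Delta_k\|_2.$$

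Young's convolution inequality gives $\sum_{j\ge0}2^{j/2}\|z^{(j)}\|_4^2\le C|z|^2$.

Each $I\in\mathcal I_l$ is the union of two blocks of length $2^{l-1}$, and each block lies in at most two such intervals. Thus $q_l^2\le2^{-(l-1)}\|z^{(l-1)}\|_4^4$, and so $2^lq_l\le2\cdot2^{(l-1)/2}\|z^{(l-1)}\|_4^2$. Summing over $l$ completes the proof. □

## B Proof of Lemma 9

The map $\varphi$ is a $C^1$ diffeomorphism with $(1-h)I\preceq\nabla\varphi\preceq I$. We write $\gamma_s$ for the density of $\mathcal N(0,sI)$. We use the standard inequality for convex $1$-smooth functions:

$$U(x)\ge U(y)+\langle\nabla U(y),x-y\rangle+\tfrac12|\nabla U(x)-\nabla U(y)|^2.\tag{22}$$

**i)** Put $G=\nabla U(y)$ and $z=y-\varphi(x)$, so that $x-y=h\nabla U(x)-z$. Completing the square in (22) gives

$$U(x)\ge U(y)+h(1-h/2)|G|^2-\langle G,z\rangle.$$

The change of variable $x\mapsto z$ costs a factor at most $(1-h)^{-d}\le e^{2hd}$. We conclude with $\int e^{b\langle G,z\rangle}\gamma_{2h}(z)\,dz=e^{b^2h|G|^2}$.

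**ii)** We claim that

$$p_j(x,\cdot)\le(1-h)^{-jd}\,\gamma_{2jh}(\cdot-\varphi^j(x)).$$

This is clear for $j=1$. Pushing forward by the $1$-Lipschitz map $\varphi$ moves the centre of such a bound to $\varphi^{j+1}(x)$, and multiplies the bound by at most $(1-h)^{-d}$. Convolving with $\gamma_{2h}$ completes the induction.

We have $1/4\le n_0h\le1/2$ and $(1-h)^{n_0}\ge1/2$. Therefore

$$\log p_{n_0}(x,y)\le d-\tfrac12|y-\varphi^{n_0}(x)|^2.$$

Moreover, $|\varphi^{n_0}(y)-y|\le n_0h|\nabla U(y)|$ and $|\varphi^{n_0}(x)-\varphi^{n_0}(y)|\ge|x-y|/2$. So

$$\tfrac12|x-y|\le|y-\varphi^{n_0}(x)|+\tfrac12|\nabla U(y)|.$$

Squaring this inequality gives ii).

**iii)** Put $s=d/(4R)$, $\langle x\rangle=\sqrt{|x|^2+R^2}$ and $\mathcal V(x)=e^{s\langle x\rangle}$. Since $R^2\ge4d$, we have $s^2\le d/64$.

Applying (22) between $0$ and $x$ gives $|\varphi(x)|^2\le|x|^2-2hU(x)$. Gaussian concentration for the $1$-Lipschitz function $\langle\cdot\rangle$ and Jensen's inequality then give

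$$P\mathcal V(x)\le\mathcal V(x)\exp\Big(\frac{sh(d-U(x))}{\langle x\rangle}+s^2h\Big).$$

Write $\varepsilon=s^2h$. If $|x|\ge R$, convexity gives $U(x)\ge2d|x|/R$, so $P\mathcal V(x)\le e^{-\varepsilon}\mathcal V(x)$. If $|x|\le R$, then $P\mathcal V(x)\le e^{5\varepsilon}\mathcal V(x)$ and $\mathcal V(x)\le e^{d/2}$. Since $e^{5\varepsilon}-e^{-\varepsilon}\le6e^{5\varepsilon}(1-e^{-\varepsilon})$, both cases give

$$P\mathcal V\le e^{-\varepsilon}\mathcal V+(1-e^{-\varepsilon})\,6e^d.$$

By (16) and $s|x|\le s^2+|x|^2/4$, we have $\mathbb E\mathcal V(\theta_0)\le e^{Cd}$. Hence $\sup_k\mathbb E\mathcal V(\theta_k)\le e^{Cd}$, and Markov's inequality gives iii). □
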